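# A Short Proof of the de Farias–Nemhauser Facet Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias and Nemhauser introduced a family of inequalities for the generalized assignment problem and showed that they define facets for its multiple-choice relaxation. We give a shorter proof, in which each lifting coefficient is read as an amount of idle capacity. The facet statement needs a condition that the original proof uses tacitly: a job with a positive lifting coefficient must fit on every processor other than the one that generates the inequality. We show that, under the original hypotheses, this condition is necessary and sufficient, and that a rescaled inequality defines a facet when it fails.

Keywords: integer programming, generalized assignment, facets

## 1 Introduction

In the *Generalized Assignment Problem* (GAP), jobs $M=\{1,\dots,m\}$ are to be placed on processors $N=\{1,\dots,n\}$, where $m,n\ge 2$. Processor $j$ has capacity $b_j>0$, of which job $i$ would use $a_{ij}\ge 0$. The GAP polytope $PS$ is the convex hull of the points $x\in\{0,1\}^{mn}$ with

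$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\qquad j\in N, \tag{1}$$

$$\text{at most one of } x_{i1},\dots,x_{in}\text{ is positive},\qquad i\in M. \tag{2}$$

The *multiple-choice* relaxation (MGAP) allows $x\in[0,1]^{mn}$ and keeps (1) and (2). We call its points *feasible* and write $PS^1$ for their convex hull, so that $PS\subseteq PS^1$.

Gottlieb and Rao [5] studied the facets of $PS$. Building on work with Johnson on special ordered sets [1], de Farias and Nemhauser [3, Theorem 2] found a family of facets of $PS^1$ and used them as cuts for GAP. Their lifting coefficients are those of the flow cover inequalities of Padberg, Van Roy and Wolsey [7]. Related families for the complementarity knapsack polytope appear in [2, 4].

In this paper we simplify the proof of the theorem of [3]. That proof, the only one we know, collects $mn$ tight points from five families. Three of the families are given by existence statements, and the linear independence of the collection is left to the reader. We observe that the lifting coefficient of a job is the capacity left idle when that job is sent elsewhere. One explicit formula then handles all variables outside the generating processor, and so replaces three of the five families. A fourth family is replaced by two vectors. Each unit vector is obtained by a single subtraction, so there are no points to count and no independence to check.

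Several ingredients are not new. The validity argument is that of [3], and in essence the usual one for flow covers. The points in Step 2 below are particular choices of points used in [3], and the perturbation in Step 3 is taken from there. Subtracting tight points is a standard device [6]. Our proof uses no outside result.

The statement in [3] does not require that jobs fit on processors, although its proof places whole jobs on them. That paper does take $PS$ to be full-dimensional, which is equivalent to $a_{ij}\le b_j$ for all $i$ and $j$. We assume only the weaker condition (5) below, without which the conclusion is false. Thus we prove the theorem in every instance in which it holds.

Section 2 contains the proof. Section 3 shows that (5) is necessary and repairs the inequality when (5) fails.

## 2 The Inequalities and the Proof

Fix $t\in N$ and $I\subseteq M$, and abbreviate $a_i=a_{it}$ and $b=b_t$. Let $e^{ij}$ be the unit vectors of $\mathbb R^{mn}$. For $J\subseteq M$ put

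$$a(J)=\sum_{i\in J}a_i,\qquad e(J)=\sum_{i\in J}e^{it}.$$

We write $I-u$ for $I\setminus\{u\}$, whether or not $u\in I$. Let $h_{ij}$ be the largest $h\in(0,1]$ with $h\,a_{ij}\le b_j$. This is the largest fraction of job $i$ that fits on processor $j$.

For $u\in M$, the capacity of processor $t$ that the jobs of $I-u$ cannot fill is

$$\beta_u=b-\min\{b,\,a(I-u)\}. \tag{3}$$

When $a(I)>b$, we have $0\le\beta_u\le a_u$ for $u\in I$, and $\beta_u=0$ for $u\notin I$. Inequality (10) of [3] is

$$f(x):=\sum_{i\in I}a_ix_{it}+\sum_{i\in I}\beta_i\sum_{j\ne t}x_{ij}\le b. \tag{4}$$

A feasible point with $f(x)=b$ is called *tight*. The following example shows where tight points come from.

**Example 1** Take four jobs, of sizes $1,3,4,2$ on each of two processors of capacity $6$. Let $t=1$ and $I=\{1,2,3\}$. Then $\beta=(0,1,2,0)$, and (4) reads

$$x_{11}+3x_{21}+4x_{31}+x_{22}+2x_{32}\le 6.$$

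Send a job $u$ to processor 2, and fill processor 1 as far as possible with the jobs of $I-u$. For $u=1,2,3,4$, the load on processor 1 is $6,5,4,6$. Each time $\beta_u$ makes up the shortfall, so all four points are tight. $\square$

**Theorem 1** *Suppose that $a(I)>b$ and that $a(I-r)<b$ for some $r\in I$. Then (4) is valid for $PS^1$. It defines a facet of $PS^1$ provided that*

$$a_{uv}\le b_v\quad\text{whenever }\beta_u>0\text{ and }v\ne t. \tag{5}$$

**Proof** Let $x$ be feasible. If the double sum in (4) vanishes, then (4) follows from (1). Otherwise some job $u$ with $\beta_u>0$ runs on a processor other than $t$. By (2), it contributes at most $\beta_u=b-a(I-u)$ to $f(x)$, and every other job $i\in I$ contributes at most $\max\{a_i,\beta_i\}=a_i$. Hence (4) is valid.

Let $V$ be the linear span of the tight points. The origin is feasible and not tight, so (4) defines a facet if $V=\mathbb R^{mn}$. We show that $V$ contains every $e^{uv}$. Below, $\epsilon>0$ is sufficiently small.

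*Step 1: $v=t$ and $u\in I$.* Since $a(I)>b$, both $e(I)$ and $e(I)-\epsilon e^{ut}$ overload processor $t$. Each becomes tight when scaled down to load $b$. So both lie in $V$, and so does their difference $\epsilon e^{ut}$.

*Step 2: $v\ne t$.* Let $\theta$ be the largest number in $(0,1]$ with $\theta\,a(I-u)\le b$. The point

$$x^{uv}=h_{uv}\,e^{uv}+\theta\,e(I-u)$$

is feasible. By (5), $\beta_uh_{uv}=\beta_u$, so (3) gives

$$f(x^{uv})=\beta_u+\min\{b,\,a(I-u)\}=b.$$

Thus $x^{uv}\in V$. Since $e(I-u)\in V$ by Step 1, we get $e^{uv}\in V$.

*Step 3: $v=t$ and $u\notin I$.* Choose $s\ne t$. The tight point $x^{rs}$ does not use job $u$, and it loads processor $t$ with only $a(I-r)<b$. So $x^{rs}+\epsilon e^{ut}$ is feasible. It is also tight, because $x_{ut}$ does not occur in $f$. Subtracting the two points gives $e^{ut}\in V$. $\square$

## 3 Jobs That Do Not Fit

This section is not needed for Theorem 1. It settles the instances in which (5) fails, and we begin with one of them.

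**Example 2** Let $m=n=2$, $a_{11}=a_{21}=a_{12}=2$, $a_{22}=1$, $b_1=3$ and $b_2=1$. Placing job $i$ on processor $i$ assigns both jobs feasibly. With $t=1$ and $I=\{1,2\}$, the hypotheses stated in [3, Theorem 2] hold, and (4) reads

$$2x_{11}+2x_{21}+x_{12}+x_{22}\le 3.$$

Only half of job 1 fits on processor 2. Hence the left-hand side is at most $5/2$ at every feasible point with $x_{12}>0$. All tight points therefore have $x_{12}=0$, and the inequality does not define a facet. $\square$

**Theorem 2** *Suppose that $a(I)>b$ and that $a(I-r)<b$ for some $r\in I$. Then*

$$g(x):=\sum_{i\in I}a_ix_{it}+\sum_{i\in I}\beta_i\sum_{j\ne t}\frac{x_{ij}}{h_{ij}}\le b \tag{6}$$

*defines a facet of $PS^1$. Inequality (4) defines a facet of $PS^1$ if and only if (5) holds, in which case (4) and (6) coincide.*

**Proof** Every feasible point satisfies $x_{ij}\le h_{ij}$. So a job $i$ running on a processor $j\ne t$ contributes at most $\beta_i$ to $g$, and exactly $\beta_i$ when $x_{ij}=h_{ij}$. The first fact is what the validity argument in Theorem 1 needs. The second gives $g(x^{uv})=b$ in Step 2, which was the only place where (5) was used. Steps 1 and 3 are unchanged. Hence (6) defines a facet, and $PS^1$ has dimension $mn$.

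If (5) holds, then $h_{ij}=1$ whenever $\beta_i>0$ and $j\ne t$, so $f=g$. If (5) fails for a pair $u,v$, then $\beta_u>0$ and $h_{uv}<1$, and every $x\in PS^1$ satisfies

$$f(x)+\beta_u\left(\frac1{h_{uv}}-1\right)x_{uv}\le g(x)\le b.$$

The face defined by (4) then lies in the two distinct hyperplanes $f(x)=b$ and $x_{uv}=0$. Its dimension is at most $mn-2$, so it is not a facet. $\square$

In Example 2, (6) gives the facet-defining inequality $2x_{11}+2x_{21}+2x_{12}+x_{22}\le 3$.
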